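\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{cons}{Corollary}

\newcommand{\mathC}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}_2}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\alg}[1]{\textsf{#1}}

\begin{document}

\title{A short proof of the volume bound for dominant rectangular submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n \times r$ submatrix of nonzero, locally maximal volume in a complex
$N \times r$ matrix, $r \leq n \leq N$, is shown to be within a factor
$\left(n/(n-r+1)\right)^{r/2}$ of the maximum volume. This implies Osinsky's
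theorem, which has $n+1$ in the numerator. The proof sums one inequality over
the rows of the submatrix and needs no auxiliary lemmas or case analysis.
The argument also covers approximate local maxima, and the constant is shown
to be the best possible when $r$ divides $n$.
\end{abstract}

\noindent{\it Keywords:}
Maximum volume principle; Dominant submatrices; D-optimal design

\section{Introduction}

This paper is about how much volume can be lost when the search for a
submatrix stops at a local maximum. For $B \in \mathC^{n \times r}$ with
$n \geq r$, the volume is the product of the singular values:
\[
  \cV(B) = \prod_{i=1}^{r} \sigma_i(B) = \sqrt{\det (B^* B)}.
\]

Submatrices of large volume are used to build cross approximations \cite{OZ},
and maximizing the volume is known in statistics as D-optimal design
\cite{Fedorov}. In both fields it is common to exchange rows one at a time
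until no exchange helps. This leads to the following notion.

\begin{definition}[\cite{maxvol}, \cite{Os}]
A submatrix $\hat A \in \mathC^{n \times r}$ of $A \in \mathC^{N \times r}$
is dominant, or of locally maximal volume, if its volume cannot be increased
by replacing one of its rows with a row of $A$ lying outside $\hat A$.
\end{definition}

A nonsingular dominant square submatrix is within a factor $r^{r/2}$ of the
maximum volume \cite{maxvol}. Osinsky \cite[Theorem 1]{Os} treated the
rectangular case: if $\hat A$ is dominant with nonzero volume and $A_M$ is an
$n \times r$ submatrix of maximum volume, then
\begin{equation}\label{old-eq}
  \cV(A_M) \leq \cV(\hat A) \left( \frac{n+1}{n-r+1} \right)^{r/2}.
\end{equation}
We give a simpler proof of this theorem, which also replaces $n+1$ by $n$.

The proof in \cite{Os} combines two estimates for the suitably normalized
rows: an upper bound for the rows outside $\hat A$, taken from \cite{OZ}, and
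a lower bound for the rows inside. It then maximizes over the number of rows
shared by $\hat A$ and $A_M$ and over the length of the longest outside row,
treating disjoint submatrices separately. Osinsky and Kozyrev
\cite[Theorem 2]{OK} extended this scheme to approximate local maxima. They
also obtained $n$ in the numerator under an extra condition, which for
dominant submatrices reads $n \leq 2r-1$.

The closest argument to ours is due to Madan, Singh, Tantipongpipat and Xie
\cite{MSTX}; see also \cite[Lemmas 3.3 and 3.4]{BMV}. They sum the exchange
inequalities over the rows of $\hat A$ to bound the length of an incoming row.
When a row may be selected repeatedly, this bounds every row of $A$ and gives
the constant $n/(n-r+1)$. It does not give \eqref{old-eq}, because the rows of
a dominant submatrix itself need not obey the bound, and $A_M$ may contain
some of them.

We take the normalization, the exchange formula, the summation and the final
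use of the arithmetic--geometric mean inequality from these works. What we
add is one observation. The quadratic term in the exchange formula is a Gram
determinant, so it is nonnegative. Hence the inequality that bounds the
incoming row also bounds the outgoing one, and we may take their maximum
\emph{before} summing. Shared and new rows are then handled together, and
neither of the two separate estimates is needed.

The current section contains the notation and the whole proof. In section
\ref{alg-sec}, the argument is applied to exchange algorithms with a stopping
threshold and compared with the known estimates. In section \ref{ex-sec}, the
bounds are shown to be attained when $r$ divides $n$.

\subsection{Notations}

Throughout, $A \in \mathC^{N \times r}$ and $1 \leq r \leq n \leq N$. The rows
of $A$ are $a_1^*, \ldots, a_N^*$, where $a_i \in \mathC^r$. They are numbered
so that $\hat A$ consists of the first $n$ of them, and the others are called
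outside rows. The Euclidean norm is $\|\cdot\|_2$, the Frobenius norm is
$\|\cdot\|_F$, and $\hat A^+$ is the pseudoinverse of $\hat A$.

\subsection{Properties of dominant submatrices}

The proof uses only the Cauchy--Schwarz inequality, the arithmetic--geometric
mean inequality and the identity $\det(I + XY) = \det(I + YX)$.

\begin{theorem}\label{main-thm}
Let $\hat A \in \mathC^{n \times r}$ be a dominant submatrix of
$A \in \mathC^{N \times r}$ with nonzero volume. Then every submatrix
$A_M \in \mathC^{n \times r}$ of $A$ satisfies
\begin{equation}\label{main-eq}
  \cV(A_M) \leq \cV(\hat A) \left( \frac{n}{n-r+1} \right)^{r/2}.
\end{equation}
In particular, \eqref{old-eq} holds.
\end{theorem}

\begin{proof}
We may assume $N > n$, since otherwise $A_M = \hat A$. Multiplying $A$ on the
right by $(\hat A^* \hat A)^{-1/2}$ scales all the volumes by the same factor,
so we may also assume
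\[
  \hat A^* \hat A = \sum_{j=1}^n a_j a_j^* = I, \qquad \cV(\hat A) = 1.
\]
Let $b^*$ be the longest outside row, and for $j = 1, \ldots, n$ put
\[
  x = \|b\|_2^2, \qquad l_j = \|a_j\|_2^2, \qquad g_j = x l_j - |b^* a_j|^2 .
\]
Then $g_j \geq 0$ by Cauchy--Schwarz. The normalization gives
$\sum_j l_j = r$ and $\sum_j |b^* a_j|^2 = x$, so $\sum_j g_j = (r-1)x$.

After $a_j^*$ is replaced with $b^*$, the squared volume is
\begin{equation}\label{swap-eq}
  \det \left( I + bb^* - a_j a_j^* \right)
  = \det \begin{bmatrix} 1 + x & b^* a_j \\ -a_j^* b & 1 - l_j \end{bmatrix}
  = 1 + x - l_j - g_j ,
\end{equation}
where we took $X = [\, b \;\; a_j \,]$ and $Y = [\, b \;\; {-a_j} \,]^*$.
By dominance this is at most $1$, that is, $x \leq l_j + g_j$. Since
$g_j \geq 0$,
\begin{equation}\label{key-eq}
  \max (x, l_j) \leq l_j + g_j .
\end{equation}
Let $t = \sum_{j=1}^n \max(x, l_j)$. Summing \eqref{key-eq} and using
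$nx \leq t$, we get
\[
  t \leq r + (r-1) x \leq r + \frac{r-1}{n}\, t,
  \qquad \text{so} \qquad
  \frac{t}{r} \leq \frac{n}{n-r+1}.
\]

Order the rows of $A_M$ so that those shared with $\hat A$ keep their
positions. Its $j$-th row is then either $a_j^*$ or an outside row, and has
squared length at most $\max(x, l_j)$. Thus $\|A_M\|_F^2 \leq t$, and the
arithmetic--geometric mean inequality for the squared singular values gives
\[
  \cV(A_M)^2 \leq \left( \frac{\|A_M\|_F^2}{r} \right)^{r}
  \leq \left( \frac{n}{n-r+1} \right)^{r}. \qedhere
\]
\end{proof}

For $n = r$, the theorem returns exactly the classical factor $r^{r/2}$. It
also lowers the threshold $n \geq r^2/2 + r - 1$ of \cite[Corollary 1]{Os}.

\begin{cons}
If, in addition, $n \geq r(r+1)/2 - 1$, then
$\cV(A_M) / \cV(\hat A) \leq (1 + 2/r)^{r/2} \leq e$.
\end{cons}

Indeed, in this case $n - r + 1 \geq r(r-1)/2$, so
$\frac{n}{n-r+1} = 1 + \frac{r-1}{n-r+1} \leq 1 + \frac{2}{r}$.

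\section{Exchange algorithms}\label{alg-sec}

Nothing from here on is needed for theorem \ref{main-thm}. We record what the
same argument gives for the algorithms used in practice.

\subsection{When to stop}

An exchange algorithm is usually stopped once the volume cannot be increased
more than $c$ times, for a chosen $c \geq 1$. The proof above tests just one
outside row, and it tolerates such a threshold. It also allows us to compare
$\hat A$ with fractional selections of rows.

\begin{theorem}\label{c-thm}
Let $N > n$ and $c \geq 1$, and let $\hat A \in \mathC^{n \times r}$ be a
submatrix of $A \in \mathC^{N \times r}$ with nonzero volume. Let $b^*$ be an
outside row with the largest value of $\|b^* \hat A^+\|_2$. Suppose that
replacing any one row of $\hat A$ with $b^*$ gives a volume of at most
$c \, \cV(\hat A)$. Then, for all weights $w_1, \ldots, w_N \in [0,1]$ with
sum $n$,
\begin{equation}\label{c-eq}
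  \det \left( \sum_{i=1}^N w_i a_i a_i^* \right)^{1/2}
  \leq \cV(\hat A)
  \left( \frac{n}{n-r+1} \left( 1 + (c^2-1) \frac{n}{r} \right) \right)^{r/2}.
\end{equation}
In particular, the right hand side bounds the volume of every $n \times r$
submatrix of $A$.
\end{theorem}

\begin{proof}
Normalize $A$ as before; both sides of \eqref{c-eq} are scaled equally. For
any row, the quantity
$\|a_i^* \hat A^+\|_2^2 = a_i^* (\hat A^* \hat A)^{-1} a_i$ becomes its squared
length, so $b^*$ is the longest outside row. We keep the notation $x$, $l_j$,
$g_j$, $t$. Now \eqref{swap-eq} is at most $c^2$, and $g_j + c^2 - 1 \geq 0$,
so
\[
  \max(x, l_j) \leq l_j + g_j + c^2 - 1 .
\]
Summation gives $t \leq r + (c^2-1) n + (r-1) t / n$, that is,
\[
  \frac{t}{r} \leq \frac{n}{n-r+1} \left( 1 + (c^2-1) \frac{n}{r} \right).
\]
The outside rows have total weight $\sum_{j \leq n} (1 - w_j)$. Therefore the
positive semidefinite matrix $\sum_i w_i a_i a_i^*$ has trace
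\[
  \sum_{i=1}^N w_i \|a_i\|_2^2
  \leq \sum_{j=1}^n \left( w_j l_j + (1 - w_j) x \right) \leq t,
\]
and its determinant is at most $(t/r)^r$. Submatrices correspond to weights
$w_i \in \{0,1\}$.
\end{proof}

The hypothesis on $b^*$ is the stopping rule of the algorithm
\alg{Dominant-split} from \cite{OK}. It also holds for the output of
\alg{Dominant-C} from \cite{Os}, which tests all the exchanges. Thus theorem
\ref{c-thm} shows that the sharper of the two bounds in \cite[Theorem 2]{OK}
is valid without its extra condition.

\subsection{Application to the optimal design problem}

In D-optimal design the rows are candidate experiments, and the exchange
procedure is known as Fedorov's method \cite{Fedorov}. Choosing a submatrix
is the design problem without repetitions, and the weights in theorem
\ref{c-thm} describe its usual continuous relaxation. So for $c = 1$ the
guarantee that Madan et al.\ proved with repetitions holds without them as
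well, even against the relaxation. Table \ref{tab} lists the estimates.

\begin{table}[ht]
\caption{Upper bounds on $\left( \cV(A_M) / \cV(\hat A) \right)^{2/r}$ for a
local maximum $\hat A$ of nonzero volume. The bound of \cite{LZ} is stated
there for a polynomial time version with a small threshold.}\label{tab}
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Source & Repeated rows & Range & Bound \\
\hline
Madan et al.\ \cite{MSTX} & allowed & $n \geq r$ & $n/(n-r+1)$ \\
\hline
Lau and Zhou \cite{LZ} & not allowed & $n > r+1$ & $n/(n-r-1)$ \\
\hline
Madan et al.\ \cite{MSTX} & not allowed & $n > r$ & $n/(n-r)$ \\
\hline
Osinsky \cite{Os} & not allowed & $n \geq r$ & $(n+1)/(n-r+1)$ \\
\hline
Osinsky and Kozyrev \cite{OK} & not allowed & $r \leq n \leq 2r-1$ & $n/(n-r+1)$ \\
\hline
Theorem \ref{main-thm} & not allowed & $n \geq r$ & $n/(n-r+1)$ \\
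\hline
\end{tabular}
\end{center}
\end{table}

\section{An extremal example}\label{ex-sec}

In the square case, a bad local maximum is usually built from an identity
block and a Hadamard block (see, for example, \cite{AV}). We repeat both
blocks, and use the Fourier matrix so that any $r$ is allowed.

\begin{proposition}
Let $r$ divide $n$, and let $c \geq 1$. There is a matrix
$A \in \mathC^{2n \times r}$ with $n \times r$ submatrices $\hat A$ and $A_M$
such that $\cV(\hat A) = 1$, every single row exchange in $\hat A$ gives
volume $c$, and $\cV(A_M)$ equals the right hand side of \eqref{c-eq}.
For $c = 1$, the submatrix $\hat A$ is dominant and \eqref{main-eq} is an
equality.
\end{proposition}

\begin{proof}
Let $F \in \mathC^{r \times r}$ be the unitary Fourier matrix, whose entries
all have modulus $r^{-1/2}$, and put
\[
  x = \frac{r + (c^2-1) n}{n-r+1}.
\]
Stack $n/r$ copies of $\sqrt{r/n}\, I$ to form $\hat A$, stack $n/r$ copies of
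$\sqrt{x}\, F$ to form $A_M$, and let $A$ consist of $\hat A$ followed by
$A_M$. Then $\hat A^* \hat A = I$ and $l_j = r/n$. Every outside row $b^*$ has
$\|b\|_2^2 = x$ and $|b^* a_j|^2 = x/n$, so $g_j = (r-1)x/n$. By
\eqref{swap-eq}, every exchange gives the squared volume
\[
  1 + \frac{(n-r+1) x - r}{n} = c^2 .
\]
Finally, $A_M^* A_M = (nx/r) I$, so $\cV(A_M) = (nx/r)^{r/2}$, which is the
right hand side of \eqref{c-eq}.
\end{proof}

\section{Conclusion}

The volume bound for dominant rectangular submatrices follows from the single
inequality \eqref{key-eq}, summed over the selected rows. Keeping the Gram
determinant $g_j$ whole makes the case analysis unnecessary and gives the
constant $n/(n-r+1)$ for all $n \geq r$. For complex matrices this constant
cannot be lowered when $r$ divides $n$. We do not determine the best constant
for other $n$.

\begin{thebibliography}{9}

\bibitem{OZ}
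A.~I. Osinsky, N.~L. Zamarashkin.
Pseudo-skeleton approximations with better accuracy estimates.
\emph{Linear Algebra Appl.} 537 (2018), 221--249.

\bibitem{Fedorov}
V.~V. Fedorov.
\emph{Theory of Optimal Experiments.}
Academic Press, 1972.

\bibitem{maxvol}
S.~A. Goreinov, I.~V. Oseledets, D.~V. Savostyanov, E.~E. Tyrtyshnikov,
N.~L. Zamarashkin.
How to find a good submatrix.
In \emph{Matrix Methods: Theory, Algorithms and Applications},
World Scientific, 2010, 247--256.

\bibitem{Os}
A.~I. Osinsky.
Rectangular maximum volume and projective volume search algorithms.
arXiv:1809.02334, 2018.

\bibitem{OK}
A.~Osinsky, I.~Kozyrev.
Subset selection for matrices by column exchange.
arXiv:2604.14418, 2026.

\bibitem{MSTX}
V.~Madan, M.~Singh, U.~Tantipongpipat, W.~Xie.
Combinatorial algorithms for optimal design.
\emph{Conference on Learning Theory}, PMLR 99 (2019), 2210--2258.

\bibitem{BMV}
A.~Bhaskara, S.~Mahabadi, A.~Vakilian.
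Tight bounds for volumetric spanners and applications.
arXiv:2310.00175, 2023.

\bibitem{LZ}
L.~C. Lau, H.~Zhou.
A local search framework for experimental design.
\emph{SIAM J. Comput.} 51 (2022), no.~4, 900--951.

\bibitem{AV}
N.~Anari, T.-D. Vuong.
An extension of Pl\"ucker relations with applications to subdeterminant
maximization.
arXiv:2004.13018, 2020.

\end{thebibliography}

\end{document}
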